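# Maximum Persistency without a Test Labeling via Randomized Substitutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the elimination of non-optimal labels in MAP-inference for pairwise graphical models. Shekhovtsov, Swoboda and Savchynskyy compute in polynomial time the maximum strictly relaxed-improving substitution that sends labels to one prescribed test labeling. With free targets this problem is NP-hard, as we show even for three-label Potts models. We get around the obstacle by letting the substitution be random.

For every three-label metric energy we find in polynomial time the exact maximum over *all* randomized node-wise substitutions. We also obtain the exact maximum when the test labeling is replaced by any submodular subproblem. For a fixed number of labels we obtain it whenever the undetermined part of the graph has logarithmic treewidth. For Potts models with any number of labels, we match every node-wise substitution that remains improving when one type of cost is doubled. The factor two is optimal under the Unique Games Conjecture.

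## 1 Introduction

Given a graph $(V,E)$ and finite label sets $X_v$, the *MAP-inference* problem asks for a labeling $x$ that minimizes the energy

$$E_f(x)=\sum_{v\in V} f_v(x_v)+\sum_{uv\in E}f_{uv}(x_u,x_v).\tag{1}$$

The problem is NP-hard, but one can often prove that certain labels occur in no minimizer. The usual proof is a *substitution*, a rule that replaces these labels and lowers the energy of every labeling containing one of them.

The main theorem of Shekhovtsov, Swoboda and Savchynskyy [1] finds the largest substitution certified by the LP relaxation, provided that all labels eliminated in a node $v$ go to a single target $y_v$ fixed in advance. This proviso matters wherever several labels survive. An unsuitable target can block one elimination, which in turn blocks many others. We show how to optimize the targets as well.

### 1.1 Related Work

**Maximum persistency** was introduced by Shekhovtsov [2] and extended to higher-order models in [3]. It is polynomial for two labels, for substitutions to a given test labeling [1, 2], and for substitutions that are constant or the identity in each node [2, 4]. Over all node-wise substitutions it is NP-hard for four or more labels. The strict problem with three labels is listed as open in [2, Table 1].

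**Mixtures of substitutions** appear in dead-end elimination, where one label is compared with a weighted average of its competitors [5, 6]. For constraint languages they are known as unary fractional polymorphisms. Our passage to the limit of a Markov chain follows a technique from that theory [7].

**Expansion moves** [8] and the rounding of Kleinberg and Tardos [9] underlie Section 6. A related factor-two perturbation of Potts weights describes the local minima of the expansion algorithm [10].

**Confining exact search** to the region left open by the LP relaxation is the idea of [11]. We apply it to the search for a substitution.

### 1.2 Contribution

Theorem 2.3 extends the maximality theorem of [1] from a test labeling to sets of test labels. For three-label metric energies it removes the restriction on targets altogether. The result then contains the output of [1] for every test labeling at once, although finding the best test labeling is NP-hard (Theorem 7.1). It can determine all but two nodes where no test labeling determines any (Example 3.4).

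Theorem 2.5 applies to every energy and needs no test labeling, at the price of an explicit surcharge. For Potts models such a surcharge is unavoidable from four labels on. Under the Unique Games Conjecture its constant is optimal (Theorem 7.2).

## 2 Work Overview

### 2.1 Notation

Costs are rational, $K=\max_v|X_v|\ge2$, and $N(u)$ is the set of neighbors of $u$. The *local polytope* $\Lambda$ consists of the vectors $\mu$ in which each $\mu_v$ is a distribution on $X_v$ and each $\mu_{uv}$ is a coupling of $\mu_u$ and $\mu_v$. A labeling $x$ has an indicator vector $\delta(x)\in\Lambda$ with $E_f(x)=\langle f,\delta(x)\rangle$.

For a set of labels $Y=(Y_v)_{v\in V}$ put $\mu(Y)=\sum_v\sum_{i\in Y_v}\mu_v(i)$. Labels outside $Y$ are *kept*. A pair $(i,j)$ on the edge $uv$ *meets* $Y$ if $i\in Y_u$ or $j\in Y_v$.

An energy is *metric* if the nodes share a label set and each $f_{uv}$ is a metric on it. Zero distances are allowed, and the metric may depend on the edge. The energy is *Potts* if $f_{uv}(i,j)=w_{uv}\mathbf 1[i\ne j]$ with $w_{uv}\ge0$. Unary costs are always arbitrary.

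### 2.2 Randomized Substitutions

Fix nonempty *test sets* $T_v\subseteq X_v$. A *$T$-map* is a family of maps $p_v:X_v\to X_v$ with $p_v(i)\in T_v\cup\{i\}$. Such maps are closed under composition. A $T$-map is a *substitution eliminating $Y$* if it fixes all kept labels and sends all labels of $Y$ to kept labels.

The choice $T_v=\{y_v\}$ gives the subset-to-one class $\mathcal P^{2,y}$ of [1]. The choice $T_v=X_v$ gives all node-wise substitutions.

The *linear extension* $[p]$ pushes each $\mu_v$ and $\mu_{uv}$ forward along $p$. For a random map, $[p]$ denotes the expectation of this linear map.

**Definition 2.1.** A *randomized substitution eliminating $Y$* is a random $T$-map $p$ whose values are all substitutions eliminating $Y$. It is *strictly relaxed-improving*, written $p\in\mathcal R_f^T$, if

$$\langle f,[p]\mu\rangle<\langle f,\mu\rangle\quad\text{for all }\mu\in\Lambda\text{ with }\mu(Y)>0.\tag{2}$$

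For deterministic $p$ this is the criterion of [1], since $[p]\mu\neq\mu$ exactly when $\mu(Y)>0$.

**Proposition 2.2.** If $p\in\mathcal R_f^T$ eliminates $Y$, then no minimizer of (1) contains a label of $Y$.

*Proof.* If $x$ contains such a label, then (2) at $\delta(x)$ gives $\mathbb E\,E_f(p(x))<E_f(x)$. ∎

Randomness occurs only in this proof of non-optimality. All our algorithms are deterministic.

### 2.3 Maximum Persistency

Let $Y^*$ be the union of the sets eliminated by members of $\mathcal R_f^T$. The *ambiguous* nodes of a set $Y$ are those where a choice of target remains:

$$U(Y)=\{v:\ |T_v\setminus Y_v|\ge2\}.$$

Note that $Y\supseteq Y'$ implies $U(Y)\subseteq U(Y')$.

**Theorem 2.3 (Exact maximum).** The set $Y^*$ is eliminated by a single member of $\mathcal R_f^T$. It can be computed:

- **(a)** in polynomial time, if each $f_{uv}$ is submodular on $T_u\times T_v$ for given linear orders of the test sets;
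- **(b)** in polynomial time, if $f$ is a three-label metric energy;
- **(c)** for all $f$ and $T$, in time $K^{O(K(\mathrm{tw}+1))}$ times a polynomial, where $\mathrm{tw}$ is the treewidth of the subgraph induced by $U(Y^*)$. This subgraph need not be known.

For $T_v=\{y_v\}$, part (a) is the theorem of [1] for the local polytope. Tighter relaxations are treated in Section 5.4. Part (a) places no condition on costs outside the test sets, and it covers for instance $T_v=\{y_v,\alpha\}$ in any metric energy.

Parts (b) and (c) allow $T_v=X_v$. For fixed $K$, part (c) is polynomial as soon as some member of $\mathcal R_f^T$ leaves an undetermined subgraph of treewidth $O(\log|V|)$.

### 2.4 Robust Substitutions

For a transition $(i,j)\to(\alpha,\beta)$ on an edge $uv$ define

$$\kappa=f_{uv}(\alpha,j)+f_{uv}(i,\beta)-f_{uv}(i,j)-f_{uv}(\alpha,\beta).\tag{3}$$

This is the saving from making the two replacements together. It vanishes if $\alpha=i$ or $\beta=j$.

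A *coloring* assigns colors $1,\dots,C$ to the test labels, distinct within each node, so that $\kappa\ge0$ for all transitions whose two targets have the same color. Giving all test labels different colors is always valid. For metric energies we color each label by its name, which is valid by the triangle inequality. A transition is a *split* if $\alpha\ne i$, $\beta\ne j$, and the colors of $\alpha$ and $\beta$ differ.

**Definition 2.4.** Let $q$ be a randomized substitution eliminating $Y$. On edges inside $U(Y)$, its *surcharge* is

$$\sigma^q_{uv}(i,j)=\mathbb E\big[\mathbf 1[\text{split}]\max(0,\kappa)\big],$$

evaluated at the transition $(i,j)\to(q_u(i),q_v(j))$. All other components of $\sigma^q$ are zero. For $\lambda\ge0$, we call $q$ *$\lambda$-robust* if (2) holds for $q$ with $\lambda\langle\sigma^q,\mu\rangle$ added to the left side.

**Theorem 2.5 (Arbitrary energies).** Given any $f$, $T$ and coloring, one can compute in polynomial time a set $Y$ that is eliminated by a member of $\mathcal R_f^T$ and contains every label eliminated by any $1$-robust randomized substitution.

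The surcharge vanishes unless two adjacent ambiguous nodes both lose a label. In particular, $T_v=\{y_v\}$ again gives the theorem of [1].

For a Potts energy, a split has $\kappa=w_{uv}$ if $i=j$ and $\kappa\le0$ otherwise. The surcharge therefore arises only when adjacent ambiguous nodes eliminate the *same* label and send it to *different* targets. The cost of that new discontinuity is multiplied by $1+\lambda$.

### 2.5 Work Outline

Section 3 relaxes randomized substitutions to locally consistent kernels. Section 4 gives a pruning algorithm over these kernels. Sections 5 and 6 round its output, which proves Theorems 2.3 and 2.5. Section 7 states the hardness results. Three proofs are deferred to the appendix.

## 3 Relaxed Substitutions

### 3.1 Kernels

**Definition 3.1.** A *kernel* $P$ consists of distributions $P_v(\cdot\mid i)$ on $T_v\cup\{i\}$ and couplings $P_{uv}(\cdot\mid i,j)$ of $P_u(\cdot\mid i)$ and $P_v(\cdot\mid j)$. It is

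- a *$Y$-kernel* if $P_v(i\mid i)=1$ for all kept labels;
- a *$Y$-retraction* if, in addition, $P_v(Y_v\mid i)=0$ for all $v$ and $i$;
- *realizable on $U\subseteq V$* if its blocks on the nodes of $U$ and the edges inside $U$ are those of $[p]$ for some random $T$-map $p$.

A kernel acts blockwise as a stochastic matrix and maps $\Lambda$ into itself. The kernels realizable on $U$ form a polytope. This polytope is closed under products, as one sees by composing independent random maps. We write $D^P=P^{\mathsf T}f-f$ for the vector of expected cost changes.

**Lemma 3.2.** A $Y$-retraction $P$ that is realizable on $U(Y)$ equals $[p]$ for a randomized substitution $p$ eliminating $Y$.

*Proof.* For $v\notin U(Y)$, every $P_v(\cdot\mid i)$ is a point mass. Extend the random map on $U(Y)$ by these deterministic maps. The result has the node blocks of $P$, so it eliminates $Y$ almost surely. A coupling with a point mass is unique, so all edge blocks agree as well. ∎

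### 3.2 Certificates

For a cost vector $D$ and a label set $Y$, consider the following system in *messages* $z$ and *slacks* $\tau$:

$$D_{uv}(i,j)\le z_{uv}(i)+z_{vu}(j)\quad\text{for all }uv,\ i,\ j,\tag{4a}$$

$$D_u(i)+\sum_{v\in N(u)}z_{uv}(i)\le-\tau_u(i)\quad\text{for all }u,\ i,\tag{4b}$$

$$0\le\tau\le1,\qquad z_{uv}(i)=\tau_u(i)=0\ \text{ for }i\notin Y_u.\tag{4c}$$

Multiplying by the components of $\mu\in\Lambda$ and summing gives

$$\langle D,\mu\rangle\le-\sum_{u,i}\tau_u(i)\mu_u(i).\tag{5}$$

A solution with $\tau>0$ on $Y$ is a *certificate* for $D$. The next lemma is a strict version of the dual characterization in [2, Theorem 1].

**Lemma 3.3.** Suppose $Y_v\ne X_v$ for all $v$, and $D$ vanishes on kept labels and on pairs not meeting $Y$. Then $D$ has a certificate iff $\langle D,\mu\rangle<0$ for all $\mu\in\Lambda$ with $\mu(Y)>0$.

*Proof.* One direction is (5). Suppose there is no certificate. Apply Motzkin's transposition theorem to the rows (4a) for pairs meeting $Y$ and the strict rows $D_u(i)+\sum_vz_{uv}(i)<0$ for $i\in Y_u$. It gives multipliers $m\ge0$, not all zero, such that

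$$\langle D,m\rangle\ge0,\qquad \sum_jm_{uv}(i,j)=m_u(i)\quad(i\in Y_u,\ v\in N(u)).$$

These equations force $m(Y)>0$.

For small $\varepsilon>0$ set $\mu=\varepsilon m$ on $Y$ and on the pairs meeting $Y$. Spread the remaining mass of each node uniformly over its kept labels. On each edge, the marginal mass not yet assigned to a pair is nonnegative, lies on kept labels, and has the same total at both ends. Couple it arbitrarily. Then $\mu\in\Lambda$, $\mu(Y)>0$ and $\langle D,\mu\rangle\ge0$. ∎

**Example 3.4.** Take a Potts energy with labels $1,2,3$ and nodes $u,v,b_1,\dots,b_n$. Let $w_{uv}=6n$, $w_{ub_k}=2$, and

$$f_u=(2n,0,0),\qquad f_v=(0,0,4n),\qquad f_{b_k}=(0,3,1).$$

Draw $\alpha\in\{1,2\}$ uniformly, send $3$ to $\alpha$ in both $u$ and $v$, and send everything to $1$ in each $b_k$. A certificate is given by

$$z_{uv}(3)=-3n,\quad z_{vu}(3)=3n,\quad z_{ub_k}(3)=1,\quad z_{b_ku}(2)=2,\quad z_{b_ku}(3)=0.$$

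Four labelings remain, and the two with $x_u=x_v$ are optimal.

A deterministic strictly improving substitution must fix both of these labelings. It cannot send label $3$ of $u$ to $\alpha\in\{1,2\}$, because the labeling $(3,3-\alpha,1,\dots,1)$ and its image would both have energy $8n$. It then cannot move label $3$ of any $b_k$, which is the best label there when $x_u=3$. So it determines no node and leaves more than $2^n$ labelings.

### 3.3 Absorption

**Lemma 3.5.** Let $P$ be a $Y$-kernel such that $D^P$ has a certificate. Then $\Pi=\lim_{t\to\infty}P^t$ exists and is a $Y$-retraction. Moreover, $\langle f,\Pi\mu\rangle<\langle f,\mu\rangle$ whenever $\mu\in\Lambda$ and $\mu(Y)>0$.

*Proof.* By (5) there is $\varepsilon>0$ with

$$\langle f,P^{t+1}\mu\rangle\le\langle f,P^t\mu\rangle-\varepsilon\,(P^t\mu)(Y).$$

Since $\Lambda$ is bounded, $(P^t\mu)(Y)\to0$. Taking $\mu=\delta(x)$ shows that in every column of every block of $P^t$, the mass on labels of $Y$ or pairs meeting $Y$ tends to zero. All other labels and pairs are absorbing, so their masses are nondecreasing and converge. Finally,

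$$\langle f,\Pi\mu\rangle\le\langle f,P\mu\rangle\le\langle f,\mu\rangle-\varepsilon\mu(Y).\qquad∎$$

**Corollary 3.6.** If such a $P$ is realizable on $U(Y)$, then a member of $\mathcal R_f^T$ eliminates $Y$.

*Proof.* The powers of $P$ and their limit are realizable on $U(Y)$. Apply Lemmas 3.5 and 3.2. ∎

## 4 Generic Pruning Algorithm

### 4.1 The Algorithm

The algorithm depends on a rule $\mathcal C$ that assigns to each $U\subseteq V$ a polytope of kernels containing the identity. We use three rules:

- $\mathcal C_{\rm all}(U)$ contains all kernels;
- $\mathcal C_{\rm real}(U)$ contains the kernels realizable on $U$;
- $\mathcal C_{\rm col}(U)$ contains the kernels that give probability zero to splits on edges inside $U$.

Let $L(Y)$ be the system (4) for $D=D^P$, where $P$ is an unknown $Y$-kernel in $\mathcal C(U(Y))$. It is linear in $(P,z,\tau)$ and has the solution $(I,0,0)$.

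> **Algorithm 1: Iterative Pruning over Kernels**
>
> 1. Set $Y_v:=X_v$ for all $v$.
> 2. For each label $i\in Y_v$ of each node $v$, maximize $\tau_v(i)$ over $L(Y)$.
> 3. If all maxima are positive, return $Y$.
> 4. Remove from $Y$ the labels whose maximum is zero, and go to step 2.

**Proposition 4.1.** Algorithm 1 stops after at most $1+\sum_v|X_v|$ iterations. For the returned $Y$ there is a $Y$-kernel $P\in\mathcal C(U(Y))$ such that $D^P$ has a certificate.

*Proof.* Every iteration except the last removes a label. In the last one, average the maximizers, or take $P=I$ if $Y$ is empty. ∎

With $\mathcal C_{\rm all}$ or $\mathcal C_{\rm col}$, each LP has polynomial size, so the algorithm runs in polynomial time.

**Lemma 4.2.** With $\mathcal C_{\rm all}$ or $\mathcal C_{\rm real}$, every iteration has $Y\supseteq Y^*$.

*Proof.* Let $q\in\mathcal R_f^T$ eliminate $Y'$, and suppose $Y'\subseteq Y$. Then $[q]$ is a $Y$-kernel that is realizable on every set of nodes. Together with its certificate from Lemma 3.3, it solves $L(Y)$ with $\tau>0$ on $Y'$. Hence no label of $Y'$ is removed. ∎

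### 4.2 Comparison to Previous Work

The pruning loop follows [1]. There, $Y$ determines the substitution and the LP only tests it, whereas here the LP searches for it. Continuous variables for a substitution also appear in [2], with one target per node.

With several targets, a locally consistent kernel need not be a mixture of maps, and by itself it proves nothing about (1). Correctness therefore requires a rounding argument. By Corollary 3.6, rounding is needed only on the ambiguous nodes.

## 5 Exact Maximum Persistency

### 5.1 Ambiguous Nodes of Small Treewidth

*Proof of the first claim of Theorem 2.3 and of part (c).* Run Algorithm 1 with $\mathcal C_{\rm real}$. Its output contains $Y^*$ by Lemma 4.2. It is eliminated by a member of $\mathcal R_f^T$ by Proposition 4.1 and Corollary 3.6. Hence it equals $Y^*$.

In every iteration $U(Y)\subseteq U(Y^*)$. A tree decomposition of the subgraph on $U(Y)$, of width at most $2\,\mathrm{tw}+1$, can therefore be found in time $2^{O(\mathrm{tw})}|V|$ [12].

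Regard each map $p_v$ as a variable with at most $K^K$ values. Distributions on the bags that agree on the overlaps of adjacent bags extend to a joint distribution [13]. The blocks of $[p]$ are linear in these distributions. Thus $\mathcal C_{\rm real}(U(Y))$ has a linear description with $O(|V|K^{K(2\,\mathrm{tw}+2)})$ additional variables, which gives the time bound. ∎

### 5.2 Submodular Test Sets

For parts (a) and (b), run Algorithm 1 with $\mathcal C_{\rm all}$. It returns $Y\supseteq Y^*$. Proposition 4.1 and Lemma 3.5 give a $Y$-retraction $\Pi$, and Lemma 3.3 gives a certificate $(z,\tau)$ for $D^\Pi$.

Draw a single uniform $\xi\in(0,1]$. For $i\in Y_v$, let $p_v(i)$ be the $\xi$-quantile of $\Pi_v(\cdot\mid i)$ in the order of $T_v$, and fix all kept labels. Then $p$ is a randomized substitution eliminating $Y$, with the same node blocks as $\Pi$.

It suffices to check (4a) for $D^{[p]}$ with the same messages. Then $p\in\mathcal R_f^T$, and so $Y=Y^*$. If $\Pi_u(\cdot\mid i)$ or $\Pi_v(\cdot\mid j)$ is a point mass, the coupling is unique and there is nothing to check. We may therefore assume

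$$u,v\in U(Y),\qquad i\in Y_u,\qquad j\in Y_v.\tag{6}$$

*Proof of Theorem 2.3(a).* Among all couplings, the quantile coupling minimizes the expectation of a submodular function [14]. Indeed, such a function is a sum of unary terms and a nonnegative combination of the functions $-\mathbf 1[\alpha\le s,\ \beta\le t]$. The quantile coupling gives each of these events its largest possible probability. Hence $D^{[p]}_{uv}(i,j)\le D^\Pi_{uv}(i,j)$. ∎

### 5.3 Three-Label Metric Energies

Here the energy on the test sets can itself be NP-hard to minimize, and rounding can increase the expected cost of a pair. We show that the messages already cover the increase.

*Proof of Theorem 2.3(b).* Use the order $1<2<3$ in all nodes. With three labels, (6) forces $Y_u=\{i\}$ and $Y_v=\{j\}$. Write $\alpha=p_u(i)$ and $\beta=p_v(j)$.

If $i=j$, then $\alpha$ and $\beta$ range over the same two labels. A metric on two labels is submodular, so the argument for (a) applies.

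If $i\ne j$, then $i$ is kept in $v$ and $j$ is kept in $u$. Inequality (4a) for $\Pi$ at the pairs $(i,i)$ and $(j,j)$ reads

$$\mathbb E f_{uv}(\alpha,i)\le z_{uv}(i),\qquad \mathbb E f_{uv}(j,\beta)\le z_{vu}(j).$$

By the triangle inequality,

$$f_{uv}(\alpha,\beta)-f_{uv}(i,j)\le f_{uv}(\alpha,i)+f_{uv}(j,\beta).$$

Taking expectations gives $D^{[p]}_{uv}(i,j)\le z_{uv}(i)+z_{vu}(j)$. ∎

### 5.4 Tighter Relaxations

The theorem of [1] also covers relaxations other than $\Lambda$. Parts (a) and (c) extend to those that are invariant under substitutions, such as the cluster and Sherali–Adams relaxations.

**Proposition 5.1.** Let $\Lambda'\subseteq\Lambda$ be a polytope containing all $\delta(x)$, given by explicit linear inequalities, possibly with auxiliary variables. Assume $[p]\Lambda'\subseteq\Lambda'$ for every substitution $p$. Fix $y_v\in T_v$ for all $v$. Then the first claim of Theorem 2.3 and parts (a) and (c) hold with $\Lambda'$ in (2), for the class of randomized substitutions that keep $y$.

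## 6 Persistency for Arbitrary Energies

We run Algorithm 1 with $\mathcal C_{\rm col}$. By (3),

$$f_{uv}(\alpha,\beta)-f_{uv}(i,j)=\big(f_{uv}(\alpha,j)-f_{uv}(i,j)\big)+\big(f_{uv}(i,\beta)-f_{uv}(i,j)\big)-\kappa.\tag{7}$$

The expectations of the first two terms depend only on the node blocks of a kernel. For a kernel $P$ write $\bar P=I+(P-I)/C$, so that $D^{\bar P}=D^P/C$.

**Lemma 6.1 (Correctness).** The returned set $Y$ is eliminated by a member of $\mathcal R_f^T$.

*Proof.* Take $P$ and its certificate $(z,\tau)$ from Proposition 4.1. Draw a uniform color and an independent uniform $\xi\in(0,1]$. In each node $v$ that has a test label $\alpha$ of this color, send to $\alpha$ every $i\neq\alpha$ with $\xi\le P_v(\alpha\mid i)$. Fix all other labels. This random $T$-map $r$ has the node blocks of $\bar P$.

Consider an edge inside $U(Y)$. Neither $r$ nor $P$ makes splits there. If $\alpha\ne i$ and $\beta\ne j$ have the same color, then $r$ makes the transition $(i,j)\to(\alpha,\beta)$ with probability

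$$\tfrac1C\min\{P_u(\alpha\mid i),P_v(\beta\mid j)\}\ \ge\ \tfrac1CP_{uv}(\alpha,\beta\mid i,j).$$

These transitions have $\kappa\ge0$, so (7) gives $D^{[r]}_{uv}\le D^P_{uv}/C$.

Let $P'$ agree with $[r]$ on edges inside $U(Y)$ and with $\bar P$ elsewhere. Then $P'$ is a $Y$-kernel realizable on $U(Y)$, and $(z/C,\tau/C)$ is a certificate for $D^{P'}$. Corollary 3.6 applies. ∎

**Lemma 6.2 (Maximality).** If a $1$-robust $q$ eliminates $Y'$, then $Y\supseteq Y'$ in every iteration.

*Proof.* Put $Q=[q]$. By Lemma 3.3, the vector $D^Q+\sigma^q$ has a certificate $(z,\tau)$ with respect to $Y'$. Suppose $Y\supseteq Y'$, so that $U(Y)\subseteq U(Y')$.

Draw $q$ and an independent uniform color, and carry out only those replacements of $q$ whose target has this color. The resulting map $r$ has the node blocks of $\bar Q$ and makes no splits. Every other transition that changes both labels has $1/C$ times its probability under $q$. By (7), on edges inside $U(Y)$,

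$$D^{[r]}_{uv}(i,j)=\tfrac1C\Big(D^Q_{uv}(i,j)+\mathbb E\big[\mathbf 1[\text{split}]\,\kappa\big]\Big)\le\tfrac1C\big(D^Q+\sigma^q\big)_{uv}(i,j).$$

Let $P$ agree with $[r]$ on these edges and with $\bar Q$ elsewhere. It is a $Y$-kernel in $\mathcal C_{\rm col}(U(Y))$, and $D^P\le(D^Q+\sigma^q)/C$. Hence $(P,z/C,\tau/C)$ solves $L(Y)$ with positive slack on $Y'$, and no label of $Y'$ is removed. ∎

Together with Proposition 4.1, the two lemmas prove Theorem 2.5.

## 7 Limits of Tractability

In this section $T_v=X_v$. The first result shows that Theorem 2.3(b) depends on allowing randomization.

**Theorem 7.1.** For three-label Potts energies, it is NP-hard to maximize the number of labels eliminated by a deterministic strictly relaxed-improving substitution.

With three labels, every substitution is subset-to-one for some test labeling. Choosing the best test labeling is therefore NP-hard too.

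The second result concerns arbitrary *persistency algorithms*, meaning algorithms of any kind whose output labels occur in no minimizer. Such an algorithm *dominates* a class of substitutions if it outputs every label that some member of the class eliminates.

**Theorem 7.2.**

- **(a)** Dominating the deterministic strictly relaxed-improving substitutions is NP-hard for general three-label energies, and also for four-label Potts energies.
- **(b)** For every $\lambda\in[0,1)$ there is a $K$ such that dominating the deterministic $\lambda$-robust substitutions of $K$-label Potts energies is NP-hard, assuming the Unique Games Conjecture.

Thus neither hypothesis of Theorem 2.3(b) can be dropped, and the robustness constant in Theorem 2.5 cannot be lowered. A proof of the Unique Games Conjecture has been announced in [17]. Granting it, part (b) is unconditional.

## 8 Conclusions and Outlook

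Randomizing a substitution keeps the persistency guarantee and makes the choice of targets a convex problem. The difficulty that remains lies on edges between ambiguous nodes. We resolved it exactly in three settings, and with an optimal surcharge for Potts models.

The results are theoretical. The kernel LPs have order $|E|K^4$ variables, and we report no experiments. Approximate dual solvers in the manner of [1] are a natural next step. The optimal surcharge for each fixed $K\ge4$ remains open.

## Appendix A: Proofs

### Proof of Proposition 5.1

Start with $Y_v=X_v\setminus\{y_v\}$. For the current $Y$ define

$$G(\mu)=\langle f,\mu\rangle-\min_p\langle f,[p]\mu\rangle,$$

where $p$ ranges over the substitutions eliminating $Y$. Remove from $Y$ every label that has positive mass in some minimizer of $G$ over $\Lambda'$. Repeat until nothing is removed. For singleton test sets this is Algorithm 1 of [1].

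*Maximality.* Let a randomized substitution $q$ satisfy (2) on $\Lambda'$ and eliminate $Y'\subseteq Y$. If $p$ eliminates $Y$, so does every value of $p\circ q$. Hence

$$\min_p\langle f,[p][q]\mu\rangle\ge\min_p\langle f,[p]\mu\rangle.$$

If $\mu(Y')>0$, this and (2) give $G([q]\mu)<G(\mu)$. Since $[q]\mu\in\Lambda'$, no minimizer has mass on $Y'$.

*Correctness.* On termination all minimizers have $\mu(Y)=0$, and $G$ vanishes at such points. So $G\ge0$, with strict inequality when $\mu(Y)>0$.

The function $G$ is linear on each cell of a finite polytopal subdivision of $\Lambda'$. Comparing values at the vertices of the cells gives $G(\mu)\ge\varepsilon\mu(Y)$ for some $\varepsilon>0$. By the minimax theorem, a single random $p$ satisfies $\langle f,\mu-[p]\mu\rangle\ge\varepsilon\mu(Y)$ on all of $\Lambda'$.

*Running time.* In case (a), quantile rounding shows that the inner minimum is unchanged when taken over all $Y$-retractions. In case (c), Lemma 3.2 allows us to take it over the $Y$-retractions realizable on $U(Y)$, described as in Section 5.1.

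In both cases the inner problem is an LP of the required size whose objective depends linearly on $\mu$. Dualizing it turns the minimization of $G$ into one LP. The labels to remove are found by maximizing each coordinate over its optimal face. ∎

### Proof of Theorem 7.1

We reduce from Partition. Let the positive integers $a_1,\dots,a_n$ have sum $2S$ with $S$ an integer. Put $W=S+1$ and $\varepsilon=1/(n+1)$.

Take nodes $s,t,h,u_1,\dots,u_n$. The edges $su_k$ and $tu_k$ have weight $a_k$, and the edges $hs$ and $ht$ have weight $W$. The unary costs are

$$f_s=(0,W,S+\varepsilon),\quad f_t=(W,0,S+\varepsilon),\quad f_h=(0,0,2W),\quad f_{u_k}=(0,0,\varepsilon).$$

Considering the three values of $x_h$ shows that every labeling has energy at least $W$. The constant labelings $1$ and $2$ attain this value, so only label $3$ can be eliminated. We claim that it can be eliminated in all nodes iff an equal partition exists.

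Suppose $p$ eliminates it everywhere, and take a certificate. Inequality (4a) at a pair $(3,j)$ with $j\in\{1,2\}\setminus\{p_u(3)\}$ shows that every message $z_{uv}(3)$ is nonnegative. Then (4b) forces $p_s(3)=1$ and $p_t(3)=2$.

Let $J=\{k:p_{u_k}(3)=2\}$. Using (4a) at the pairs $(3,3)$ and then (4b),

$$\sum_{k\in J}a_k\le\sum_{k\in J}\big(z_{su_k}(3)+z_{u_ks}(3)\big)<S+\varepsilon+n\varepsilon=S+1.$$

The same argument at $t$ bounds the complementary sum. Both sums therefore equal $S$.

Conversely, let $\sum_{k\in J}a_k=S$. Send $3$ to $2$ in $t$ and in the nodes $u_k$ with $k\in J$, and to $1$ elsewhere. Set $z_{su_k}(3)=a_k$ for $k\in J$, $z_{tu_k}(3)=a_k$ for $k\notin J$, and $z_{ht}(3)=W$. With all other messages zero, this gives a certificate. ∎

### Proof of Theorem 7.2

Let $g\ge0$ be an energy on $n$ nodes with labels $1,\dots,k$, and let $\theta>0$. We use two known facts.

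- Deciding whether $\min E_g<\theta$ is NP-hard for $k=2$, by Max-Cut, and for Potts energies with $k=3$ [15].
- Assume the Unique Games Conjecture. For every $\rho\in[1,2)$ there is a $k$ such that distinguishing $\rho\min E_g<\theta$ from $\min E_g\ge\theta$ is NP-hard for Potts energies. This is the reduction of [16] applied to the integrality gap $2-2/k$ of [9]. Infinite unary costs may be replaced by $\theta$.

*Construction.* Add a label $*$ to every node and a new node $h$ adjacent to all old nodes. For old labels $i,j$ set

$$f_u(i)=g_u(i)+\theta\,\mathbf 1[i=1],\qquad f_u(*)=\theta,$$

$$f_{uv}(i,j)=g_{uv}(i,j),\qquad f_{uv}(*,j)=f_{uv}(i,*)=\max g_{uv},\qquad f_{uv}(*,*)=0.$$

The edges $uh$ are Potts edges of weight $\theta$. Let $f_h(1)=0$, $f_h(*)=\theta$, and $f_h(j)=(2n+1)\theta$ for the other labels. If $g$ is Potts, so is $f$.

*If $\min E_g\ge\theta$, then label $*$ of $h$ occurs in a minimizer.* The constant labeling $*$ has energy $(n+1)\theta$, and no labeling does better:

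- If $x_h=*$, then $h$ pays $\theta$. Each old node pays $\theta$ through $f_u(*)$ or through its edge to $h$.
- If $x_h=1$, each old node pays $\theta$ through the added cost of label $1$ or through its edge to $h$. At least $\theta$ more comes from some $f_u(*)$ or from $E_g$.
- Otherwise $h$ alone pays $(2n+1)\theta$.

*If $(1+\lambda)E_g(y)<\theta$, then a $\lambda$-robust substitution eliminates this label.* Here we assume that $\lambda=0$ or that $g$ is Potts. Let $q$ send $*$ to $y_u$ in each old node and everything to $1$ in $h$. The node $h$ is not ambiguous. In the Potts case the only surcharge is $\sigma^q_{uv}(*,*)=g_{uv}(y_u,y_v)$ on old edges.

On old edges put $z_{uv}(*)=z_{vu}(*)=\frac{1+\lambda}2g_{uv}(y_u,y_v)$. Let $e_u=g_u(y_u)+\sum_{v\ne h}z_{uv}(*)$. Since $\sum_ue_u<\theta$, we can choose $s_u>e_u$ with $\sum_us_u<\theta$. Put

$$z_{uh}(*)=\theta\,\mathbf 1[y_u\ne1]-s_u,\qquad z_{hu}(*)=s_u,\qquad z_{hu}(j)=2\theta\quad(j\ne1,*).$$

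We check (4) for $D^{[q]}+\lambda\sigma^q$. On an old edge, (4a) is tight at $(*,*)$, and pairs with one $*$ have nonpositive change. On an edge $uh$:

- At $(*,*)$ the inequality is tight.
- At $(*,1)$ the change is $\theta\,\mathbf 1[y_u\ne1]-\theta\le z_{uh}(*)$.
- At $(i,*)$ with $i\ne*$ the change is at most $0\le s_u$.
- If the label of $h$ is neither $1$ nor $*$, the change is at most $\theta\le2\theta-s_u$.

The left side of (4b) equals $e_u-s_u$ at label $*$ of an old node. It equals $\sum_us_u-\theta$ at label $*$ of $h$, and $-\theta$ at the other eliminated labels of $h$. All these values are negative, so $q$ is $\lambda$-robust.

A dominating algorithm must therefore output label $*$ of $h$ in the second case, and it must not in the first. Taking $\lambda=0$ with $k=2$ or $k=3$ proves (a). Taking $\rho=1+\lambda$ proves (b). ∎
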